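# Limits of the Black-box Penalty Approach for Stochastic Bandits with a Noisy Long-term Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

Shi and Eryilmaz (2022) solve bandit problems with long-term constraints by handing a sequence of penalized objectives to an unconstrained learner. With noisy constraints, they use $\sqrt T$ penalties to obtain regret and constraint violation (CV) of order $T^{3/4}$, up to kernel-dependent factors. We determine how many penalties this approach needs.

We consider one constraint with standard Gaussian noise and penalties applied to each round's observation. A method may pause and resume learners and replay past actions. It must work with every inner learner whose $n$-round regret is $\tilde O(\sigma\sqrt n)$, where $\sigma$ is the noise level of the penalized reward. With $L\le\sqrt{\log T}$ adaptively chosen penalties, the minimax expected maximum of regret and CV is
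$$T\exp\big(-\Theta(L\log\log T+L^2)\big).$$
For fixed $L$ it is $T(\log T)^{-2L+o(1)}$. The number of penalties needed for the rate $T^\alpha$ is $\Theta(\sqrt{\log T})$ when $3/4\le\alpha<1$, and it jumps to $\Theta(\log T)$ when $2/3<\alpha<3/4$.

## 1 Introduction

In a stochastic continuum-armed bandit, a player selects actions $x_1,\dots,x_T$ from a compact set $\mathcal X$ and sees noisy values of an unknown reward function $f$. A long-term constraint asks that $\sum_t g(x_t)\le0$ for a second unknown function $g$. Neither function need be convex. If $x^*$ maximizes $f$ on $\{g\le0\}$, the regret and the constraint violation (CV) are
$$R_T=\sum_{t=1}^T[f(x^*)-f(x_t)],\qquad V_T=\Big[\sum_{t=1}^Tg(x_t)\Big]^+.$$

Shi and Eryilmaz (2022) treat this problem by a *generic penalty approach*. They run an unconstrained learner on a penalized reward, update the penalty, and restart. They make three observations about this design:

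1. A penalty that is never updated can fail (their Proposition 1).
2. With noiseless constraints, the inner learner can be any no-regret algorithm. They leave the corresponding extension for noisy constraints open (their Remarks 1 and 2).
3. Nonlinear penalties amplify constraint noise. For noisy constraints they therefore use linear penalties, updated $\sqrt T$ times.

These observations raise a quantitative question. If the inner learner is a black box and the penalties may have any shape, how many updates does noise amplification force?

We answer it for one constraint with Gaussian noise and per-round penalties. A *universal penalty method* (Section 3) relies on nothing about its inner learners except a bound $\tilde O(\sigma\sqrt n)$ on their regret. It may interleave learners and replay past actions. We count the penalized objectives it hands out, and we call $\mathbb E\max\{R_T,V_T\}$ its error. Our contributions are the following.

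- We prove two lower bounds for all such methods, including randomized ones whose updates use every observation. The first shows that any polynomial rate requires $\Omega(\sqrt{\log T})$ penalties. The second shows that any exponent below $3/4$ requires $\Omega(\log T)$. Both hold under Slater's condition (Section 4).
- For fixed $L$, we match the first bound with Chebyshev penalties. Each additional penalty is worth a factor $(\log T)^{2+o(1)}$ (Section 5).
- We reach $T^{3/4}$ with $O(\sqrt{\log T})$ linear and quadratic penalties, and $\tilde O(T^{2/3})$ with $O(\log T)$. Slater's condition is not needed (Section 6).

Thus the number of penalties in the source paper can be reduced from $\sqrt T$ to order $\sqrt{\log T}$ and, for a universal method, no further. Its exponent $3/4$ is the best one available at that budget.

### 1.1 Related Works

| | Black-box inner learner | Penalties | Regret and CV |
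|---|---|---|---|
| Shi and Eryilmaz (2022), Algorithm 3 | No (IGP-UCB) | $\sqrt T$ | $\tilde O(T^{3/4})$ |
| Zhou and Ji (2022); Xu et al. (2023); Guo et al. (2023) | No | Not applicable | $\tilde O(\sqrt T)$ |
| This paper | Yes | Fixed $L$ | $T(\log T)^{-2L+o(1)}$, tight |
| This paper | Yes | $\Theta(\sqrt{\log T})$, tight | $T^\alpha$, $3/4\le\alpha<1$ |
| This paper | Yes | $\Theta(\log T)$, tight | $T^\alpha$, $2/3<\alpha<3/4$ |

Table 1: Results for one noisy constraint. The earlier bounds are shown for the squared exponential kernel.

#### 1.1.1 Bandits with Long-term Constraints

Zhou and Ji (2022), Xu et al. (2023) and Guo et al. (2023) obtain regret and CV $\tilde O(\gamma_T\sqrt T)$, where $\gamma_T$ is the information gain. Their algorithms choose actions from separate statistical models of $f$ and $g$. They are not reductions to an unconstrained learner, and our lower bounds do not apply to them.

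Modular Lagrangian methods (Immorlica et al., 2019; Miryoosefi et al., 2019) change the multiplier polynomially many times. Mahdavi et al. (2012) show that a fixed hinge penalty fails in online convex optimization. That result and Proposition 1 of Shi and Eryilmaz are the closest impossibility results we know. Both concern a single fixed penalty.

#### 1.1.2 Gaussian Noise and Oracle Complexity

Polynomial approximation and Hermite estimators are standard tools for estimating nonsmooth functionals (Lepski et al., 1999; Cai and Low, 2011), and Section 5 borrows them.

Aggarwal (2026) uses moment matching to prove an $\Omega(T(\log\log T/\log T)^2)$ bound for time-varying constraints under Gaussian noise, when violation is charged round by round. Our case $L=1$ reflects the same approximation phenomenon. In our problem, however, the constraint is fixed, violations can cancel, and the main issue is adaptivity across penalties.

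Our hard instances contain the classical bisection adversary (Nemirovski and Yudin, 1983). The new ingredient is a second hidden parameter, the order of magnitude of $g(x^*)$. We control the search for it through an inequality of Beurling (1933).

## 2 Preliminaries on Penalties under Gaussian Noise

Let $Z\sim\mathcal N(0,1)$. A *penalty* is a Borel function $\Lambda:\mathbb R\to\mathbb R$ whose *noise level*
$$\sigma=1+\sup_{|u|\le1}\sqrt{\operatorname{Var}\Lambda(u+Z)}$$
is finite. Multipliers are absorbed into $\Lambda$. The *mean penalty* is $P(u)=\mathbb E\Lambda(u+Z)$.

We write $\mathrm{He}_j$ for the monic Hermite polynomials. They satisfy $\mathbb E\,\mathrm{He}_j(u+Z)=u^j$ and $\mathbb E\,\mathrm{He}_j(Z)^2=j!$.

**Lemma 1.** *The mean penalty extends to an entire function, and*
$$|P(z)-P(0)|\le\sigma e^{|z|^2/2}\quad(z\in\mathbb C),\qquad |P(u)-P(0)-P'(0)u|\le\sigma u^2\quad(|u|\le1).$$

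*Proof.* Expand $\Lambda=\sum_jc_j\mathrm{He}_j/\sqrt{j!}$ in $L^2(\mathcal N(0,1))$, so that $\sum_{j\ge1}c_j^2\le\sigma^2$. Then
$$P(u)=\mathbb E[\Lambda(Z)e^{uZ-u^2/2}]=\sum_jc_ju^j/\sqrt{j!}.$$
Apply Cauchy–Schwarz to the terms with $j\ge1$, and then to those with $j\ge2$. For the latter, use $e^x-1-x\le x^2$ on $[0,1]$. □

For $A\subset(0,\infty)$, let $\ell(A)=\int_Adr/r$ be its logarithmic length.

**Lemma 2** (Beurling, 1933, p. 96; see Rippon and Stallard, 2013, (2.2))**.** *Let $H$ be entire and put $M_H(r)=\max_{|z|=r}|H(z)|$. Let $0<r_1<r_2$ and $0<\beta<M_H(r_1)$, and let $E=\{r\in(r_1,r_2):\min_{|z|=r}|H(z)|\le\beta\}$. Then*
$$\log\frac{M_H(r_2)}\beta>\frac12e^{\ell(E)/2}\log\frac{M_H(r_1)}\beta .$$

## 3 Problem Setup

An instance consists of a compact set $\mathcal X$ and continuous functions $f,g:\mathcal X\to[-1,1]$ with $\{g\le0\}\neq\emptyset$. Round $t$ reveals $\hat f_t=f(x_t)+Z'_t$ and $\hat g_t=g(x_t)+Z_t$, where all noise variables are independent $\mathcal N(0,1)$.

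A *learner* opened with penalty $\Lambda$ is a non-anticipating rule for proposing actions. Its reward is $\hat f_t-\Lambda(\hat g_t)$, which has mean function $F=f-P\circ g$. Fix a known $\rho\ge1$.

**Assumption 1** (valid learners)**.** *Conditionally on the history at its opening, with probability at least $1-T^{-2}$, the actions $x^1,x^2,\dots$ that a learner plays satisfy*
$$\sum_{i=1}^n[\sup F-F(x^i)]\le\rho\,\sigma\sqrt n\qquad\text{for all }n\le T.$$

This is the form of the IGP-UCB guarantee (Chowdhury and Gopalan, 2017) used by Shi and Eryilmaz, in which regret grows linearly with the noise level. On a finite action set, UCB with median-of-means estimates (Bubeck et al., 2013) is valid for every penalty, with $\rho=O(|\mathcal X|\log T)$.

A *universal penalty method with budget $L$* opens at most $L$ learners, with penalties of its choice. In each round it either plays the next action of an open learner or replays an action played before. All its decisions may be randomized and may depend on $T$, $\rho$ and the entire history. Algorithm 3 of Shi and Eryilmaz has this format, with one learner per epoch. Define
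$$\mathcal E_T(L)=\inf_{\text{methods}}\ \sup_{\text{instances, valid learners}}\mathbb E\max\{R_T,V_T\}.$$
The supremum includes learners that depend on the instance. A lower bound on $\mathcal E_T(L)$ therefore limits every guarantee that uses only Assumption 1.

Without constraint noise the question is trivial. The single penalty $\Lambda(y)=3\cdot\mathbf 1\{y>0\}$ gives $\sup F=f(x^*)$ and makes every infeasible action suboptimal by at least 1. Both metrics are then $O(\rho\sqrt T)$. The costs below are thus caused by the noise.

## 4 Lower Bounds for the Generic Penalty Approach

Throughout, $C$ denotes an absolute constant that may change between statements.

**Theorem 1.** *For all $T\ge10^5$, $L\ge1$ and $\rho\ge1$,*
$$\mathcal E_T(L)\ge\frac{T}{(\log T)^{2L}}\exp\big(-CL(L+\log\log\log T)\big).$$

**Theorem 2.** *For all $T,L\ge1$ and $\rho\ge1$, we have $\mathcal E_T(L)\ge\frac14\,36^{-L}\,T^{3/4}$.*

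*Proof.* See Sections A–C of the Supplementary Material. □

Both proofs use $L+2$ actions, one of which has $g=-1/2$. The suboptimal actions lie below a line in the $(g,f)$-plane, and the optimal action lies above it. The slope of the line is hidden, and $L$ penalties locate it only to within $3^{-L}$.

In Theorem 1, the value $|g(x^*)|$ is also hidden, among many orders of magnitude. A penalty that does not know the slope must bend at the right scale to expose $x^*$. By Lemmas 1 and 2, one penalty can do so only on a set of scales of logarithmic length $2\log\log T+O(L)$.

Theorem 2 works at the scale $|g|\le T^{-1/4}$. There every mean penalty is affine up to $\sigma/\sqrt T$, an error that a valid learner may ignore. This is the origin of the exponent $3/4$.

**Remark 1.** Both theorems hold on $\mathcal X=[0,1]$ with infinitely differentiable $f$ and $g$ (Section D).

**Remark 2.** Let $L$ be constant. Suppose the penalties are fixed in advance, possibly depending on $T$, with $\rho\sigma\le T^{1/4}$, and no action is replayed. Then a single instance forces error $T(\log T)^{-2L-o(1)}$ for *every* choice of valid learners (Section D). For $L=1$ this is a quantitative counterpart of Proposition 1 of Shi and Eryilmaz that allows horizon-dependent penalties.

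**Remark 3.** The per-round format matters. If decisions may be repeated and the penalty applied to the averaged observation, one penalty gives error $\tilde O(\rho T^{3/4})$. Theorem 1 then still holds for large $T$, with its leading factor $T$ replaced by $T^{3/4}$ (Section D). So even with averaging, an exponent below $3/4$ requires $\Omega(\sqrt{\log T})$ penalties.

## 5 A Small Number of Penalties

Algorithm 1 divides the possible values of $g(x^*)$ into $L$ windows. For each window, it uses a mean penalty that is almost zero on the window and large just beyond the feasible region. Let $\mathsf T_K$ be the Chebyshev polynomial of degree $K$, and set
$$\eta=\frac{(\log\log T)^{12}}{(\log T)^2},\qquad\epsilon=2\eta^L,\qquad K=\Big\lceil\frac{\log T}{(\log\log T)^3}\Big\rceil,$$
$$P_l(u)=\epsilon\,\mathsf T_K\Big(1+\eta+\frac{u-\epsilon}{2\eta^{l-1}}\Big)^2,\qquad l=1,\dots,L.$$
Obtain $\Lambda_l$ from $P_l$ by replacing each monomial $u^j$ by $\mathrm{He}_j$. Its mean penalty is $P_l$.

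**Algorithm 1** Chebyshev Penalties

1. For $l=1,\dots,L$, run a learner with penalty $\Lambda_l$ for an epoch of $\lceil\sqrt T\rceil$ rounds.
2. Among the epochs whose average $\hat g$ is at most $4\epsilon$, select the one with the largest average $\hat f$. If there is none, select any epoch.
3. Replay the selected epoch cyclically until time $T$.

**Theorem 3.** *If $T$ is sufficiently large, $\rho\le T^{1/8}$ and $1\le L\le\log\log T$, then Algorithm 1 with any valid learners satisfies*
$$\mathbb E\max\{R_T,V_T\}\le CT\Big(\frac{(\log\log T)^6}{\log T}\Big)^{2L}.$$

*Proof.* See Section E of the Supplementary Material. □

## 6 Polynomial Rates

For larger $L$, adaptivity is more valuable than high degree. Bisection with $O(L)$ linear penalties brackets a multiplier to relative accuracy $s=e^{-L/4}$. Given this bracket, one augmented Lagrangian (Hestenes, 1969) handles all values of $|g(x^*)|$ in a range of ratio $s^{-2}$. So $O(L)$ quadratic penalties cover a range of ratio $e^{\Theta(L^2)}$.

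For a large absolute constant $C_0$, set
$$s=e^{-L/4},\qquad\epsilon=e^{-L^2/8}+C_0\rho\log T\,(sT^{-1/4}+T^{-1/3}),\qquad W=\epsilon T,\qquad\theta=32L\epsilon .$$
To *test* a multiplier $\kappa$, run a new learner with $\Lambda(y)=\kappa y$ for $\lceil W\rceil$ rounds. The test is *low* if its average $\hat g$ is at most $\theta$, and *high* otherwise.

Let $J$ be the least integer with $2s^{2J}\le\epsilon$, and put $w_j=\max\{2s^{2j},\epsilon/s^2\}$ for $0\le j<J$.

**Algorithm 2** Bisection followed by Quadratic Penalties

1. Test $\epsilon$. If the test is low, replay it cyclically until time $T$. Otherwise test $1/\epsilon$.
2. Bisect $[\epsilon,1/\epsilon]$ at geometric midpoints, keeping a high left endpoint $\kappa$ and a low right endpoint $\kappa'$, until $\kappa'\le(1+s)\kappa$.
3. Put $B=(1+\kappa)W$. For $0\le j<J$, open a learner with
$$\Lambda_j(y)=\kappa\Big(y+\frac{y^2-1}{w_j}+\frac{s^2w_j}4\Big).$$
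4. In each remaining round $t$, let $U_t$ be the sum of $\hat g_i-\theta$ over the earlier rounds of this step.
   - If $U_t\ge W$, replay a uniformly random round of the test of $\kappa'$.
   - If $U_t\le-W$, replay a uniformly random round of the test of $\kappa$.
   - Otherwise, advance the learner $j$ with the largest index $(Y_j+2B)/n_j$. Here $n_j$ counts its plays, $Y_j$ is its total observed penalized reward, and the index is infinite when $n_j=0$.

Step 4 combines a virtual queue (Neely, 2010) with optimistic selection among learners, as in Arora et al. (2021). If $L$ is below an absolute constant $L_0$, if $\theta>1$, or if the test of $1/\epsilon$ is high, the method simply continues with any one learner.

**Theorem 4.** *For $T\ge3$ and $L\ge1$, Algorithm 2 opens at most $L$ learners. With any valid learners it satisfies*
$$\mathbb E\max\{R_T,V_T\}\le CL\Big(Te^{-L^2/8}+\rho\log T\,\big(T^{3/4}e^{-L/4}+T^{2/3}\big)\Big).$$

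*Proof.* See Section F of the Supplementary Material. □

**Remark 4.** Algorithm 2 can use IGP-UCB in the setting of the source paper. Suppose $f$ and $g$ have bounded norm for a squared exponential kernel $k$ in fixed dimension. Each objective then has norm $O(\sigma)$ for the kernel $1+k+k^2$, whose information gain is polylogarithmic.

Truncating $Z_t$ at $4\sqrt{\log T}$ changes the run with probability $O(T^{-7})$. It shifts the objective by a constant and makes the noise $O(\sigma\log T)$-subGaussian. Hence IGP-UCB is valid for these penalties with polylogarithmic $\rho$.

### 6.1 Impact of $L$

**Corollary 1.** *Let $\rho\le(\log T)^{O(1)}$ and $T\to\infty$.*

1. *For fixed $L$, $\mathcal E_T(L)=T(\log T)^{-2L+o(1)}$.*
2. *Uniformly over $1\le L\le\sqrt{\log T}$, $\log(T/\mathcal E_T(L))=\Theta(L\log\log T+L^2)$.*
3. *For fixed $\alpha$, the least $L$ with $\mathcal E_T(L)\le T^\alpha$ is $\Theta(\sqrt{\log T})$ if $3/4\le\alpha<1$, and $\Theta(\log T)$ if $2/3<\alpha<3/4$.*

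*Proof.* Theorems 1 and 3 give part 1, and part 2 for $L\le\log\log T$. For $\log\log T\le L\le\sqrt{\log T}$, the first term of Theorem 4 is at least $T^{7/8}$ and dominates the others. Together with Theorem 1, this gives the rest of part 2.

In part 3, necessity follows from Theorems 1 and 2, respectively. For sufficiency, take $L=\lceil2\sqrt{\log T}\rceil$ and $L=\lceil\log T\rceil$ in Theorem 4. In the first case the factor $e^{-L/4}$ absorbs all logarithms, so $\alpha=3/4$ is included. □

## 7 Conclusion

For one Gaussian-noisy constraint and per-round penalties, we determined how many penalized objectives a black-box reduction needs for each rate $T^\alpha$ with $2/3<\alpha<1$. A constant number gives only a polylogarithmic improvement over linear error. Order $\sqrt{\log T}$ gives $T^{3/4}$, and every smaller exponent requires at least order $\log T$.

For $\alpha\le2/3$ we proved only the lower bound. We have not determined the dependence on the number of constraints.

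# Supplementary Material

## A The Hard Instances

Take $\epsilon\in(0,1/2]$, nonzero $u_1,\dots,u_L\in[-1/2,1/2]$, and $r_*\in[0,1/2]$. Sections B and C specify their distributions.

**Slopes.** Start with $I_1=[0,1]$. Let $\tau_l$ be one of the two trisection points of $I_l$, chosen by an independent fair coin. Set
$$I_{l+1}=[\tau_l,\tau_l+3^{-l}]\ \text{ if }u_l>0,\qquad I_{l+1}=[\tau_l-3^{-l},\tau_l]\ \text{ if }u_l<0.$$
These intervals are nested. Any $\lambda\in I_{L+1}$ therefore satisfies $\tau_lu_l\le\lambda u_l$ for all $l$.

**Actions.** The action set is $\{a_0,\dots,a_L,a_*\}$, with
$$(g,f)(a_0)=(-\tfrac12,-1),\qquad(g,f)(a_l)=(u_l,\tau_lu_l-\epsilon),\qquad(g,f)(a_*)=(-r_*,0).$$
Thus $x^*=a_*$, and every other action has $f-\lambda g\le-\epsilon$. If $a_*$ is never played, then $R_T+\lambda\sum_tg(x_t)\ge\epsilon T$. Since $0\le\lambda\le1$, this gives
$$\max\{R_T,V_T\}\ge\epsilon T/2.\tag1$$

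**Learners.** Write $P_l,\sigma_l,F_l$ for the quantities attached to the $l$-th learner opened. Let $\bar a_l$ maximize $F_l$ over $a_0,\dots,a_l$, with ties broken by least index. If $F_l(\bar a_l)\ge\max F_l-\sigma_l/\sqrt T$, the learner always plays $\bar a_l$. Otherwise it always plays a maximizer of $F_l$. It is valid with $\rho=1$, because $n/\sqrt T\le\sqrt n$.

**Auxiliary run.** Fix a method, and condition on its random seed and on all noise variables. In the *auxiliary run*, learner $l$ plays $\bar a_l$ unconditionally. If fewer than $L$ learners are opened, append zero penalties.

Before learner $l$ opens, this run depends only on the values at $a_0,\dots,a_{l-1}$. Hence its $l$-th penalty is a function of $(u_i,\tau_i)_{i<l}$.

Let $\mathcal G$ be the event that the auxiliary run satisfies
$$F_l(x)\le F_l(a_l)+\sigma_l/\sqrt T\quad\text{for all }l\le L,\ x\in\{a_{l+1},\dots,a_L,a_*\}.\tag2$$
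On $\mathcal G$, induction over the openings shows that the true run equals the auxiliary run, so $a_*$ is never played. Since $\max\{R_T,V_T\}\ge0$ always, (1) shows that the method's error, averaged over the instance, is at least
$$\tfrac12\epsilon T\Pr(\mathcal G).\tag3$$

## B Proof of Theorem 1

The following lemma bounds the set of scales that one penalty can examine.

**Lemma 3.** *Let $q$ be entire and real on $\mathbb R$. Suppose $|q(z)-q(0)|\le M$ for $|z|\le3$ and $|q'(0)|\ge s$, where $M\ge e$ and $0<s\le1$. For any $\epsilon\in(0,1)$, the set*
$$D=\{r\in[\epsilon,1]:0\le\min\{q(r),q(-r)\}\le3r\}$$
*satisfies $\ell(D)\le2\log\log M+2\log(1/s)+8$.*

*Proof.* Put $h=2\log(2\log M)$. We may assume $\ell(D)>h+\log2$. Let $a=\min D$, and choose $r_1\in(2a,1)$ with $\ell(D\cap[r_1,1])=h$. Choose $b\in\{a,-a\}$ with $0\le q(b)\le3a$, and define the entire function
$$H(z)=\frac{q(z)-q(b)}{z-b}.$$
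On $|z|=3$ we have $|H|\le M$.

If $r\in D$ and $r\ge2a$, one of the points $z=\pm r$ has $|q(z)-q(b)|\le3r$ and $|z-b|\ge r/2$. At that point $|H(z)|\le6$. Apply Lemma 2 with $\beta=6$ and $r_2=3$. Either $M_H(r_1)\le6$, or
$$\log(M_H(r_1)/6)\le2e^{-h/2}\log M=1.$$
In both cases $|H|\le17$ on $|z|\le r_1$.

The Schwarz lemma gives $|H(z)-H(0)|\le34|z|/r_1$, and Cauchy's estimate gives $|H'(0)|\le17/r_1$. Since $q'(0)=H(0)-bH'(0)$,
$$|H(z)-q'(0)|\le51|z|/r_1\qquad(a\le|z|\le r_1).$$

Now take $r\in D$ with $r\le sr_1/102$, and put $z=-r\operatorname{sgn}q'(0)$. Then $H(z)$ has the sign of $q'(0)$ and modulus at least $s/2$. Therefore
$$0\le q(z)=q(b)+(z-b)H(z)\le3a-(r-a)s/2,$$
which forces $r\le7a/s$. It follows that $D\cap[a,r_1]\subset[a,7a/s]\cup[sr_1/102,r_1]$. Hence $\ell(D)\le h+\log(714/s^2)$, and the claim follows from $\log(4\cdot714)<8$. □

**The distribution.** Set
$$d=2\log\log T+3L+11,\qquad N=Ld+1,\qquad\epsilon=e^{-N}/2,\qquad A_1=[\epsilon,1/2].$$
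Then $\ell(A_1)=N$. Draw $|u_1|,\dots,|u_L|,r_*$ independently from the probability measure $\ell/N$ on $A_1$, and give the $u_l$ independent fair signs.

**The scales that stay hidden.** Along the auxiliary run we construct sets $A_1\supset\dots\supset A_{L+1}$ with $\ell(A_l)\ge N-(l-1)d\ge1$.

Given $A_l$ and $P_l$, let $\tau$ be a trisection point of $I_l$ farthest from $P_l'(0)$. Then $|\tau-P_l'(0)|\ge3^{-l}/2$. Define
$$\phi(r)=\max_{u=\pm r}[\tau u-P_l(u)],\qquad c=\sup\big\{c':\ell(A_l\cap\{\phi\ge c'\})\ge1\big\}.$$
By continuity of measure, $\ell(A_l\cap\{\phi>c\})\le1\le\ell(A_l\cap\{\phi\ge c\})$. Put
$$A_{l+1}=\{r\in A_l:\phi(r)+3r\le c+\sigma_l/\sqrt T\}.$$

The removed points with $\phi>c$ have logarithmic length at most 1. Every other removed point satisfies
$$0\le c-\phi(r)<3r-\sigma_l/\sqrt T.\tag4$$
If such a point exists, then $\sigma_l\le\frac32\sqrt T$.

In that case let $q(u)=c-\tau u+P_l(u)$, so that $\min\{q(r),q(-r)\}=c-\phi(r)$. By Lemma 1,
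$$|q(z)-q(0)|\le3+\sigma_le^{9/2}\le T\qquad(|z|\le3).$$
Lemma 3 applies with $M=T$ and $s=3^{-l}/2$. Hence
$$\ell(A_l\setminus A_{l+1})\le1+2\log\log T+2\log(2\cdot3^l)+8\le d,$$
which completes the construction.

**The probability of $\mathcal G$.** Say that step $l$ *succeeds* if
$$\tau_l=\tau,\qquad|u_l|\in A_l,\qquad\tau u_l-P_l(u_l)\ge c.$$
The objects $A_l,A_{l+1},P_l,\tau,c$ depend only on $(u_i,\tau_i)_{i<l}$. So step $l$ succeeds with conditional probability at least $1/(4N)$. With probability at least $(4N)^{-L}/N$, all steps succeed and $r_*\in A_{L+1}$.

On this event, fix $l$ and $x\in\{a_{l+1},\dots,a_L,a_*\}$, and put $u=g(x)$. Then $|u|\in A_{l+1}$. Moreover,
$$f(x)+\epsilon\le\tau_lu+2|u|.$$
For $x=a_i$ this follows from $|\tau_i-\tau_l|\le1$, and for $x=a_*$ from $\epsilon\le r_*$. Using $\phi$ and $c$ from step $l$, we obtain
$$F_l(x)+\epsilon\le\phi(|u|)+2|u|\le c+\sigma_l/\sqrt T-|u|.$$
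Success at step $l$ gives $c\le F_l(a_l)+\epsilon$. Therefore
$$F_l(x)\le F_l(a_l)+\sigma_l/\sqrt T-|g(x)|,\tag5$$
which implies (2). By (3),
$$\mathcal E_T(L)\ge Te^{-N}(4N)^{-L-1}.$$
Finally, $N=2L\log\log T+O(L^2)$ and $\log(4N)=O(L+\log\log\log T)$. □

## C Proof of Theorem 2

Use Section A with $r_*=0$, $\epsilon=9^{-L}T^{-1/4}/2$, and $u_l=\pm3^{-l}T^{-1/4}$ with independent fair signs.

Write $p=P_l'(0)$ in the auxiliary run. Say that step $l$ succeeds if $|\tau_l-p|\ge3^{-l}/2$ and $u_l$ has the sign of $\tau_l-p$. This has conditional probability at least $1/4$.

Suppose step $l$ succeeds, and let $G=f+\epsilon-pg$. Then
$$G(a_l)=|\tau_l-p||u_l|\ge\epsilon=G(a_*).$$
For $i>l$ we have $|\tau_i-\tau_l|\le3^{-l}\le2|\tau_l-p|$ and $|u_i|\le|u_l|/3$. Hence
$$G(a_i)\le3|\tau_l-p||u_i|\le G(a_l).$$

By Lemma 1, on $a_l,\dots,a_L,a_*$ the function $F_l$ differs from $G-\epsilon-P_l(0)$ by at most $\sigma_l/(9\sqrt T)$. So (2) holds for this $l$. Thus $\Pr(\mathcal G)\ge4^{-L}$, and (3) gives the theorem. □

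## D Extensions of the Lower Bounds

**Smooth instances (Remark 1).** Replace $a_0$ by a fixed closed subinterval of $[0,1]$ on which $f=-1$ and $g$ takes every value in $[-1/2,1/2]$.

Give each remaining action its own subinterval, separated from the others. On it, $g$ is constant, and $f$ is a smooth bump that rises from $-1$ to the prescribed value at the midpoint. Elsewhere set $f=-1$ and interpolate $g$ smoothly within $[-1/2,1/2]$.

Every point is dominated in reward by a midpoint, or by a point of the first subinterval, with the same value of $g$. Let $\bar a_l$ maximize $F_l$ over the first subinterval and $a_1,\dots,a_l$. Both proofs then apply unchanged.

**Every valid learner (Remark 2).** When the penalties are fixed, the success event of Section B depends only on the instance. Choose an instance in that event.

By (5), for large $T$ the action $a_*$ is suboptimal for each $F_l$ by at least $r_*-T^{-1/4}\ge r_*/2$. So, with probability at least $1-L/T^2$, its number of plays $n_*$ satisfies $n_*r_*\le2LT^{3/4}$. Then
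$$R_T+\lambda\sum_tg(x_t)\ge\epsilon T-n_*(\epsilon+r_*)\ge\epsilon T-4LT^{3/4}\ge\epsilon T/2.$$

**Averaged observations (Remark 3).** Let each learner have its own batch size $b\le T$, chosen by the method. Each decision is repeated $b$ times, $Z$ is replaced by $Z/\sqrt b$ in the definitions of $P$ and $\sigma$, and Assumption 1 counts decisions. A learner makes at most $2T/b$ decisions.

For the upper bound, take $b=\lceil\sqrt T\rceil$, $\delta=\sqrt{2\log T/b}$ and $\Lambda(y)=3\cdot\mathbf 1\{y>\delta\}$. Then $\sigma\le5/2$ and $P\ge0$. Also $P\le3/T$ on $u\le0$, and $P\ge3-3/T$ on $u\ge2\delta$. The total penalized regret is $O(\rho\sqrt{bT})$. Up to constants, this bounds both $R_T$ and the number of rounds with $g\ge2\delta$. Hence the error is $\tilde O(\rho T^{3/4})$.

For the lower bound, replace $\sigma_l/\sqrt T$ by $\sigma_l\sqrt{b/(2T)}$ in Sections A and B. Put $r_0=T^{-1/4}$, $\epsilon=r_0e^{-N}$ and $A_1=[\epsilon,r_0]$. Now (4) implies $\sigma_l^2b\le18\sqrt T$, and in particular $br_0^2\le18$.

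After rescaling, Lemma 1 gives $|P_l(z)-P_l(0)|\le\sigma_le^{b|z|^2/2}$. For large $T$, Lemma 3 therefore applies to $q(r_0z)/r_0$ with $M=T$. Logarithmic length is invariant under scaling, so the rest of the proof is unchanged.

## E Proof of Theorem 3

Write $v=f(x^*)$. Note that $\log(1/\epsilon)\le2(\log\log T)^2$, so $\epsilon=T^{-o(1)}$.

**Shape of the penalties.** We have $P_l\ge0$ everywhere. If $\epsilon-u\in[2\eta^l,2\eta^{l-1}]$, the argument of $\mathsf T_K$ lies in $[0,1]$, so $P_l(u)\le\epsilon$. These $L$ windows cover $[-1,0]$.

For $u\ge\epsilon$, we use
$$\mathsf T_K(1+\eta)\ge\tfrac12(1+\sqrt{2\eta})^K\ge\tfrac12e^{K\sqrt\eta},$$
which holds for $\eta\le1/4$. Since $K\sqrt\eta\ge(\log\log T)^3$, we get $P_l(u)\ge3$ for large $T$.

**Noise levels.** The absolute values of the coefficients of $\mathsf T_K$ sum to at most $3^K$. Those of $P_l$ therefore sum to at most $(12/\epsilon)^{2K}$.

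The identity $\mathrm{He}_j(u+Z)=\sum_i\binom ji u^{j-i}\mathrm{He}_i(Z)$ gives $\|\mathrm{He}_j(u+Z)\|_2\le2^j\sqrt{j!}$ for $|u|\le1$. Hence
$$\log\sigma_l=O(K\log(K/\epsilon))=o(\log T).$$

**Selection.** With probability $1-O(1/T)$, every epoch has average penalized regret at most $\rho\sigma_lT^{-1/4}\le\epsilon$, and its observed averages are within $\epsilon$ of the true averages.

Consider an epoch whose window contains $g(x^*)$. There $\max F_l\ge v-\epsilon$, so its average reward is at least $v-2\epsilon$. An action with $g\ge\epsilon$ has $F_l\le-2$ and is suboptimal by at least $1/2$. Such actions occupy at most a fraction $2\epsilon$ of the epoch, so its average constraint value is at most $3\epsilon$.

This epoch is therefore eligible in Step 2. The selected epoch then has average reward at least $v-4\epsilon$ and average constraint value at most $5\epsilon$. Both metrics are at most $5\epsilon T+O(L\sqrt T)=O(\epsilon T)$. The failure event contributes $O(1)$ to the expectation. □

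## F Proof of Theorem 4

If $L<L_0$ or $\theta>1$, the claim follows from $\max\{R_T,V_T\}\le2T$. Assume otherwise, and write $v=f(x^*)$.

We show that both metrics are $O(LW)$ with probability $1-O(1/T)$, which suffices. We work on the event that all learners satisfy their regret bounds and the concentration bounds below hold. Each of the latter holds with probability $1-O(1/T)$ when $C_0$ is large, since $W\ge C_0\rho T^{2/3}\log T$.

**Budget.** We have $\log(1/\epsilon)\le L^2/8$. The number of tests is at most
$$3+\log_2\frac{2\log(1/\epsilon)}{\log(1+s)}\le\frac L{4\log2}+O(\log L),$$
and $J\le L/4+2$. The total is at most $L$ when $L_0$ is large. The tests last at most $2LW\le T/2$ rounds and contribute $O(LW)$ to each metric.

**Tests.** Let $\bar f,\bar g$ be the true averages in the test of a multiplier $\mu$. Here $\sigma=1+\mu$ and $\max F\ge v$. Since $\epsilon^2W\ge(C_0\rho\log T)^3$, validity gives
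$$\bar f-\mu\bar g\ge v-(1+\mu)\epsilon.\tag6$$
By Gaussian concentration, the observed constraint average is within $\epsilon$ of $\bar g$. So a low test has $\bar g\le\theta+\epsilon$, and a high test has $\bar g\ge\theta-\epsilon$.

If the test of $\epsilon$ is low, (6) gives $\bar f\ge v-3\epsilon$, and replaying it proves the claim. At $\mu=1/\epsilon$, (6) gives $\bar g\le4\epsilon$, so that test is low. It remains to analyze Step 4. All sums over $t$ below run over its rounds.

**One quadratic penalty fits $x^*$.** For all $j$, all $u$ and all $\mu\in[\kappa,\kappa']$,
$$P_j(u)=\kappa\Big(u+\frac{u^2}{w_j}+\frac{s^2w_j}4\Big)\ge\kappa(u+s|u|)\ge\mu u.\tag7$$

Put $r=|g(x^*)|$, and take the largest $j$ with $r\le w_j/2$. It exists because $w_0\ge2$. Then
$$P_j(-r)\le\kappa(-r/2+s^2w_j/4).$$
If $j<J-1$, then $r>w_{j+1}/2\ge s^2w_j/2$, so the right side is negative. If $j=J-1$, then $s^2w_j=\epsilon$. In either case,
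$$\max F_j\ge v-\kappa\epsilon/4.\tag8$$

**Selection among learners.** Each quadratic penalty has noise level at most $\bar\sigma=(1+\kappa)(1+3s^2/\epsilon)$. Its reward noise is conditionally centered and subexponential with parameter $O(\bar\sigma)$. The definition of $\epsilon$ gives
$$C_0\rho\bar\sigma\sqrt T\log T\le4B.$$
By validity and Bernstein's inequality, each learner's regret and the absolute value of its cumulative noise are at most $B/2$ at all times. The learner in (8) therefore always has index at least $v$.

Let $\mu(U)$ equal $\kappa$ for $U\le-W$, equal $\kappa'$ for $U\ge W$, and be affine in between. Put $\mu_t=\mu(U_t)$ and
$$\Delta_t=v-f(x_t)+\mu_tg(x_t).$$

When a learner is selected for the last time, its index is at least $v$. So the sum of $v-F_j(x_t)$ over its earlier rounds is at most $5B/2$. By (7), the same bound holds for the sum of $\Delta_t$. Its last round adds at most $2(1+\kappa)\le B/2$.

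In a replay round, $\mu_t$ is the multiplier of the replayed test. By (6), $\Delta_t$ then has conditional mean at most $2(1+\kappa)\epsilon$. By Azuma's inequality, the replay rounds contribute at most $3B$ in total. Hence
$$\sum_t\Delta_t\le3(J+1)B\le3L(1+\kappa)W.\tag9$$

**Constraint violation.** The increments of $U_t$ are conditionally subGaussian with an absolute parameter. On every interval of rounds, their sum is therefore within $W$ of the sum of their conditional means. In particular, each increment has modulus at most $2W$.

The conditional mean is at most $\epsilon$ while $U_t\ge W$, and at least $-\epsilon$ while $U_t\le-W$. An excursion beyond either threshold starts at modulus at most $3W$ and gains at most $\epsilon T+W$. Thus $|U_t|\le5W$ throughout. Since also $|\sum_tZ_t|\le W$,
$$\sum_tg(x_t)\le\theta T+6W=O(LW).$$

**Regret.** Let $\Phi(U)=\int_0^U\mu$. We have $\kappa\le\mu\le2\kappa$, and $\mu$ is $(\kappa/W)$-Lipschitz. So
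$$\Phi(U_{t+1})-\Phi(U_t)\le\mu_t(\hat g_t-\theta)+\frac\kappa{2W}(\hat g_t-\theta)^2.$$

Gaussian concentration gives $\sum_t(\hat g_t-\theta)^2\le2W^2$ and $|\sum_t\mu_tZ_t|\le2\kappa W$. Moreover, $\Phi(U_{T+1})\ge-10\kappa W$, and Step 4 lasts at least $T/2$ rounds. Summing over $t$ yields
$$\sum_t\mu_tg(x_t)\ge\kappa(\theta T/2-13W)\ge3L\kappa W.$$
Subtracting this from (9) gives $\sum_t[v-f(x_t)]\le3LW$. □
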